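# Detecting Heterogeneous Treatment Effects Is Equivalent to Predicting Them

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tests of a constant conditional average treatment effect (CATE) are used to decide whether estimating the CATE is worthwhile. We prove that the two tasks have the same sample complexity. If a valid test detects heterogeneity with $n$ observations, then some learner with $O(n)$ observations predicts the CATE better than the average effect does, by order $1/n$ in mean squared error. Conversely, any such learner yields a powerful sample-split CATE variance test. The result covers every family of alternatives that satisfies a common-support condition, which cannot be dropped. It needs no smoothness, sparsity, dimension bound or knowledge of the covariate distribution. We also show that the learner may have to use the variances of the potential outcomes. In an experiment with $J$ strata, we derive the exact power envelope for dense alternatives and the exact detection boundary for sparse ones. Outcome variances can lower the detectable CATE variance from order $\sqrt J/n$, the limit for all tests based on doubly robust pseudo-outcomes, to order $1/n$.

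## 1 Introduction

An empirical study of a treatment usually begins with the average treatment effect (ATE). The researcher must then decide whether to model the conditional average treatment effect (CATE), and often bases this decision on a test of homogeneity. It is not obvious that a test answers the question. In nonparametric problems, signals can be detected at sample sizes far below those needed for consistent estimation. A test can also use features of the data, such as outcome variances, that a CATE estimator ignores.

Yu (2024) proposes three tests for this decision. The CATE Projection Test (CPT) regresses a doubly robust pseudo-outcome on chosen functions of the covariates. The CATE Variance Test (CVT) compares the fit of an estimated CATE with that of a constant. The Potential Outcome Variance Test (POVT) compares the variances of the two potential outcomes. That paper suggests combining the CPT with the POVT to gain power, while cautioning that the variances can differ when the CATE is constant. This leaves two questions. Can a test that is valid for a constant CATE benefit from outcome variances? And when such a test has power, does it follow that anything about the CATE can be learned?

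Our main result answers the second question for arbitrary tests. Take any valid test based on $n$ observations. We show that there is a learner, using $O(n)$ observations, that improves on the ATE by order $1/n$ in mean squared error wherever the test has nontrivial power. The CVT built from this learner detects the same alternatives. Up to a constant factor in sample size, the search for a good heterogeneity test is therefore the search for a good CATE learner. The theorem is nonasymptotic. It applies to experiments and to observational studies with sufficiently accurate nuisance estimates.

Our second result answers the first question. In a stratified experiment, we construct a joint test of means and variances that is valid whenever the CATE is constant, and we show that it attains the power envelope. It can improve by a polynomial factor on every test that sees only covariates and pseudo-outcomes. Variances can thus help a great deal, and by the main theorem they help only to the extent that they predict the CATE.

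Most work on heterogeneity tests establishes the size and power of a particular procedure (e.g. Crump et al., 2008; Chernozhukov et al., 2025; Lapenta et al., 2026; Lu and Song, 2026; He and Yan, 2026). Yu (2026) notes that the influence function behind the CVT vanishes under the null, and restores asymptotic normality by a further sample split. Tests that learn a direction on one subsample and check it on another are known to be rate optimal for specific smoothness classes and discrete models (Gerber et al., 2023; Kim and Ramdas, 2024; Lundborg et al., 2024). These are the closest statistical results to ours. We know of no earlier theorem giving such optimality for general families of alternatives under a nonparametric null.

Turning a test into a predictor is an old idea (Yao, 1982), which Vadhan (2017) and Kothari and Livni (2018) develop in learning theory. There the labels are pure noise under the null, and the hybrid argument yields a correlation of order $1/n$, which takes order $n^2$ observations to verify. For a simple null in Gaussian noise, likelihood ratios and conditional means are linked by classical identities (Guo et al., 2005). Our null leaves all features of the outcome distributions free except their mean difference, and we lose only a constant factor. Variances have also been used to screen hypotheses in genomics (Bourgon et al., 2010; Paré et al., 2010) and to test for constant individual effects (Ding et al., 2016).

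Section 2 sets out the model. Section 3 states the equivalence between testing and learning, Section 4 quantifies the value of outcome variances, and Section 5 concludes. Appendix A contains the proofs.

## 2 Model and Hypotheses

We observe i.i.d. copies of $O=(Y,D,X)$ with law $P$. The treatment $D$ is binary and $Y=Y(D)$. The covariate $X$ takes values in a standard Borel space and has unknown law $F_P$. All laws considered have densities with respect to a common $\sigma$-finite measure. We write $\|\cdot\|$ for the $L_2(F_P)$ norm.

**Assumption 1** (Identification). *$D\perp (Y(1),Y(0))\mid X$, and $e_P(x)=P(D=1\mid X=x)$ lies in $(0,1)$.*

With $\mu_P(d,x)=\mathbb E_P[Y\mid D=d,X=x]$, the CATE, the ATE and the CATE variance are
$$\tau_P(x)=\mu_P(1,x)-\mu_P(0,x),\qquad \bar\tau_P=\mathbb E_P[\tau_P(X)],\qquad \theta_P=\|\tau_P-\bar\tau_P\|^2 .$$
We test $H_0:\theta_P=0$. Let $\hat e$ and $\hat\mu$ be working nuisance functions. They may come from a separate sample, and we treat them as fixed.

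**Assumption 2** (Boundedness). *$|Y|\le1$, $|\hat\mu|\le 1$, and $\kappa\le\hat e\le1-\kappa$ for a constant $\kappa\in(0,1/4]$.*

The doubly robust pseudo-outcome (Robins et al., 1994) is
$$\psi(O)=\frac{D(Y-\hat\mu(1,X))}{\hat e(X)}-\frac{(1-D)(Y-\hat\mu(0,X))}{1-\hat e(X)}+\hat\mu(1,X)-\hat\mu(0,X).$$
It is bounded by $M=2+2/\kappa$. We measure nuisance error by
$$\operatorname{err}(P)=\|r_P\|+\|\chi_P\|,\qquad r_P=\mathbb E_P[\psi\mid X]-\tau_P,\qquad \chi_P=\frac{(e_P-\hat e)^2}{e_P(1-e_P)} .$$
In an experiment with $\hat e=e_P$, this is zero for any $\hat\mu$. In an observational study with strict overlap, it is $o(n^{-1/2})$ when the errors of $\hat e$ and $\hat\mu$ are $o(n^{-1/4})$ in $L_4$. For a tolerance $\omega\ge0$, the null class is
$$\mathcal N=\{P:\ \theta_P=0,\ \operatorname{err}(P)\le2\omega\}.$$
The case $\omega=0$ is a randomized experiment. The null then allows any covariate law, baseline regression and conditional variances.

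## 3 Testing and Learning the CATE

### 3.1 From a learner to a test

**Definition 1** (Learner and Gain). *A learner is a possibly randomized rule that maps a sample to a function $b$ of the covariates with values in $[-1,1]$. The gain of $b$ under $P$ is*
$$\Gamma_P(b)=\theta_P-\|\tau_P-\bar\tau_P-b\|^2=2\,\mathbb E_P[b(\tau_P-\bar\tau_P)]-\|b\|^2 .$$

The gain is the reduction in mean squared error from predicting the CATE by $\bar\tau_P+b$ instead of $\bar\tau_P$. It can be positive when $b$ is far from consistent.

Given $b$ and an independent evaluation sample of size $N'$, let $\hat\tau$ be the sample mean of $\psi_i=\psi(O_i)$, and set
$$\hat\theta=\frac1{N'}\sum_{i=1}^{N'}\Big\{(\psi_i-\hat\tau)^2-\big(\psi_i-\hat\tau-\tfrac12b(X_i)\big)^2\Big\}.$$
This is the CVT statistic of Yu (2024) with the fitted heterogeneity shrunk by one half. The *split CVT* rejects when
$$N'\hat\theta>c_\alpha:=1+4M^2\log(2/\alpha).$$
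As in universal inference (Wasserman et al., 2020), it needs no standard error.

**Proposition 1** (Size and Power of the Split CVT). *Suppose Assumptions 1 and 2 hold and $N'\omega^2\le\alpha/16$. For every $b$, the split CVT has level $\alpha$ on $\mathcal N$. If $\operatorname{err}(P)\le\omega$ and $\Gamma_P(b)>8\omega^2$, its power at $P$ is at least*
$$1-\frac{C}{N'\,\Gamma_P(b)},$$
*where $C$ depends only on $\kappa$ and $\alpha$.*

A gain of order $1/n$ therefore suffices for detection with $O(n)$ observations. We now show that it is also necessary.

### 3.2 From a test to a learner

Fix probability measures $\nu_+$ and $\nu_-$ on $[-1,1]$ with $\int y\,d\nu_+-\int y\,d\nu_-=1$. The next condition is imposed on alternatives only.

**Assumption 3** (Common Support). *For $d=0,1$, almost surely,*
$$P(D=d,\ Y\in\cdot\mid X)\ \ge\ \kappa(\nu_++\nu_-).$$
*In addition, $\|\tau_P-\bar\tau_P\|_\infty+2\|r_P\|_\infty\le\kappa/2$.*

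For a binary outcome, take $\nu_+=\delta_1$ and $\nu_-=\delta_0$. The first condition then says that each value of $(D,Y)$ has conditional probability at least $\kappa$. For a continuous outcome, uniform laws on $[0,1]$ and $[-1,0]$ turn it into a lower bound on the conditional density. The second condition bounds the heterogeneity by a constant, which need not shrink with $n$.

**Theorem 1** (Testing Implies Learning). *Fix $\alpha,\varepsilon,\delta\in(0,1)$. There is a constant $C=C(\kappa,\alpha,\varepsilon,\delta)$ such that the following holds under Assumptions 1 and 2, for every $n\ge1$ and every $\omega^2\le1/(Cn)$.*

*Let $\mathcal A$ be any family of laws that satisfy Assumption 3 and $\operatorname{err}(P)\le\omega$. Let $\varphi$ be any test based on $n$ observations with level $\alpha$ on $\mathcal N$ and power at least $\alpha+\varepsilon$ on $\mathcal A$. Then there is a learner $\hat b$ that uses $N\le Cn$ observations and has two properties.*

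*(i) For every $P\in\mathcal A$, we have $\Gamma_P(\hat b)\ge 1/N$ with probability at least $1-\delta$.*

*(ii) The split CVT based on $\hat b$ and at most $Cn$ further observations has level $\alpha$ on $\mathcal N$ and power at least $1-2\delta$ on $\mathcal A$.*

*It is enough that $\varphi$ have level $\alpha$ at those null laws under which $(X,D)$ has the same distribution as under some member of $\mathcal A$.*

One may take $\mathcal A$ to contain all eligible laws at which $\varphi$ has power at least $\alpha+\varepsilon$. A single learner then succeeds at all of them, without knowing $P$ or $F_P$.

For an experiment, let $n_{\rm test}(\mathcal A)$ be the smallest sample size at which some level-0.05 test has power 0.8 throughout $\mathcal A$. Let $n_{\rm CVT}(\mathcal A)$ be the same quantity for split CVTs, counting both subsamples. Let $n_{\rm learn}(\mathcal A)$ be the smallest $N$ at which some learner gains $1/N$ with probability 0.9 throughout $\mathcal A$. Proposition 1 and Theorem 1 immediately give the following.

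**Corollary 1** (Equivalence of Sample Complexities). *Let $\omega=0$. For every family $\mathcal A$ of laws with propensity score $\hat e$ that satisfy Assumptions 1–3,*
$$n_{\rm test}(\mathcal A)\le n_{\rm CVT}(\mathcal A)\le C\,n_{\rm learn}(\mathcal A)\le C^2\,n_{\rm test}(\mathcal A),$$
*where $C$ depends only on $\kappa$.*

The difficulty in Theorem 1 is that $\varphi$ may respond to any feature of the data. We separate those features by simulating two samples. The first retains the distributional information in $P$ but has the CATE heterogeneity removed. The second consists of coin tosses whose biases are proportional to the centered CATE. We show that the two samples together are as informative for the testing problem as the original data, up to a constant factor. In this new problem the null makes the coins fair, so any powerful test amounts to a successful strategy for betting on them. Averaging the bets over subsamples gives the learner.

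#### 3.2.1 The role of common support

Without Assumption 3, a test can prove that heterogeneity exists long before any of it can be predicted.

**Proposition 2** (Separation without Common Support). *Let $X$ be uniform on $J=\lceil n^{3/2}\rceil$ strata, and let $e_P=1/2$. There are families $\mathcal A_n$ and tests based on $n$ observations whose size, over null laws with this design, tends to zero and whose power tends to one uniformly on $\mathcal A_n$. Yet every learner with $N=o(n^{5/4}/\log n)$ observations satisfies*
$$\inf_{P\in\mathcal A_n}P\{\Gamma_P(\hat b)\ge1/N\}\to0 .$$

## 4 The Value of Potential Outcome Variances

The learner in Theorem 1 sees the full data. In practice, CATE learners often see only $(X_i,\psi_i)$. This section shows that the restriction can be costly and computes the cost.

Under a reference law $P_*$, let $X$ be uniform on $\{1,\dots,J\}$, let $D$ be a fair coin, and let $Y$ be uniform on $[-1,1]$, all independent. Define the orthonormal variables
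$$U=\sqrt3\,(2D-1)Y,\qquad V=\tfrac{\sqrt5}{2}(2D-1)(3Y^2-1).$$
For $\xi\in\{-1,0,1\}^J$ and nonnegative amplitudes $a_1,a_2\to0$, define $P_\xi$ by
$$\frac{dP_\xi}{dP_*}=1+\xi_X(a_1U+a_2V).$$
The propensity score remains $1/2$. With $\sigma^2=4/3$,
$$\tau(j)=\sigma a_1\xi_j,\qquad \operatorname{Var}(Y(1)\mid X=j)-\operatorname{Var}(Y(0)\mid X=j)=\frac{4a_2\xi_j}{3\sqrt5}.$$
The second quantity is the conditional version of the POVT parameter. In this model it moves together with the CATE.

We take $\hat e=1/2$, $\hat\mu=0$ and $\omega=0$. Then $\psi=\sigma U$, which is also the pseudo-outcome computed from the true nuisance functions of $P_\xi$. Since $\mathbb E_*[V\mid X,U]=0$, *the law of $(X,\psi)$ does not depend on $a_2$*. Any test based on covariates and pseudo-outcomes therefore has the same power as it has at $a_2=0$.

Write $m=n/J$, $\lambda_1=ma_1^2$ and $\lambda_2=ma_2^2$, and let $J\to\infty$ and $m\to\infty$. Fix $\alpha<1/2$. Given a distribution for $\xi$, let $\beta_n$ be the supremum of average power over all tests with level $\alpha$ on $\mathcal N$.

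### 4.1 Dense heterogeneity

Let $I_j$ be the set of units in stratum $j$, and let $n_j=|I_j|$. For $i\in I_j$, the variance information in the other units predicts $\xi_j$ by
$$w_i=\tanh\Big(\sum_{l\in I_j\setminus\{i\}}\operatorname{artanh}(a_2V_l)\Big).$$
For a candidate value $u$ of $\bar\tau/\sigma$, define
$$T_j(u)=a_1\sum_{i\in I_j}(U_i-u)w_i+a_1^2\sum_{i<l\in I_j}(U_i-u)(U_l-u).$$
Let $\bar U$ be the sample mean of $U$. The *joint test* rejects if $\max_jn_j\le m\log J$ and, for all $u$ with $|u-\bar U|\le(\log J)/\sqrt n$,
$$\sum_jT_j(u)>z_{1-\alpha}\max\Big\{\frac1{\log J},\ \Big(\sum_jT_j(u)^2\Big)^{1/2}\Big\}.\tag{1}$$
Variances enter only as leave-one-out weights on the centered pseudo-outcomes. At the true $u$, the statistic thus has mean zero under every null law.

**Theorem 2** (Dense Power Envelope). *Let $\xi$ be uniform on $\{-1,1\}^J$, and put $\rho(\lambda)=\mathbb E[\tanh^2(\lambda+\sqrt\lambda\,Z)]$ for $Z\sim N(0,1)$. Suppose that $\lambda_2=O(1)$ and*
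$$J\lambda_1\Big(\frac{\lambda_1}2+\rho(\lambda_2)\Big)\to\Delta^2\in[0,\infty).$$
*Then $\beta_n\to\Phi(\Delta-z_{1-\alpha})$. The joint test has asymptotic level $\alpha$ uniformly on $\mathcal N$, and it attains this power when $\Delta>0$.*

The CATE variance is asymptotic to $\theta=\sigma^2a_1^2$, so $\Delta^2$ is the limit of
$$\frac{n^2\theta^2}{2J\sigma^4}+\frac{n\theta}{\sigma^2}\,\rho(\lambda_2).$$
Tests based on pseudo-outcomes can obtain only the first term, and they need $\theta$ of order $\sqrt J/n$. If $\lambda_2$ is bounded away from zero, the joint test needs only $\theta$ of order $1/n$. For example, when $J=n^{0.9}$, variance differences of order $n^{-0.05}$ lower the detectable CATE variance from $n^{-0.55}$ to $n^{-1}$.

### 4.2 Sparse heterogeneity

**Theorem 3** (Sparse Detection Boundary). *Let $\xi$ be uniform on the $J$ coordinate vectors, and suppose $(\lambda_1+\lambda_2)/(2\log J)\to c<\infty$. If $c<1$, then $\beta_n\to\alpha$. If $c>1$ and $\lambda_1\to\infty$, then $\beta_n\to1$, and a split CVT attains this limit.*

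For tests based on pseudo-outcomes, the boundary is $\lambda_1=2\log J$. With the full data, variance information substitutes for mean information one for one in locating the affected stratum.

## 5 Conclusion

Under common support, detecting CATE heterogeneity and improving on the ATE by order $1/n$ require the same number of observations, up to a constant. A powerful valid test therefore does indicate that CATE modeling can help, although the improvement may be a small fraction of the CATE variance. Outcome variances can change the rate at which both tasks become possible.

Theorem 1 concerns information, not computation. Its constant is not optimized, and one step of the proof uses a minimax theorem. We do not know whether a computationally efficient test always yields a computationally efficient learner.

## A Appendix: Proofs

Throughout, $f_P=\mathbb E_P[\psi\mid X]-\mathbb E_P[\psi]$. Note that $\|f_P-(\tau_P-\bar\tau_P)\|\le\|r_P\|$.

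**Proof of Proposition 1.** Write $b_i=b(X_i)$, let $\bar b$ be their mean, and put $B=\sum_ib_i^2$ and $R=\sum_ir_P(X_i)^2$. Then
$$N'\hat\theta=\sum_i(b_i-\bar b)\psi_i-B/4 .$$

Let $P\in\mathcal N$, and condition on the covariates. If $B=0$ the test accepts. Otherwise the sum has mean at most $\sqrt{BR}\le B/8+2R$. By Hoeffding's inequality, it exceeds its mean by $B/8+x$ with probability at most
$$\exp\{-(B/8+x)^2/(2M^2B)\}\le\exp\{-x/(4M^2)\}.$$
This equals $\alpha/2$ at $x=c_\alpha-1$. Markov's inequality gives $P(2R>1)\le8N'\omega^2\le\alpha/2$. The level follows.

For the power, let $\Gamma=\Gamma_P(b)$ and $G=\mathbb E_P[bf_P]$. Then
$$G\ge\tfrac12(\Gamma+\|b\|^2)-\omega\|b\|\ge\tfrac12\Gamma+\tfrac38\|b\|^2-2\omega^2\ge\tfrac14\Gamma+\tfrac38\|b\|^2.$$
Since $\Gamma\le4$, the claim is trivial for large $C$ unless $N'\ge12$ and $N'\Gamma\ge32c_\alpha$. In that case
$$\mathbb E\hat\theta=(1-1/N')G-\|b\|^2/4\ge G/4,\qquad c_\alpha/N'\le G/8.$$
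The sample covariance is $(1-1/N')$ times a U-statistic with kernel $(b_1-b_2)(\psi_1-\psi_2)/2$. Hence $\operatorname{Var}(\hat\theta)\le9M^2\|b\|^2/N'\le24M^2G/N'$. Chebyshev's inequality and $G\ge\Gamma/4$ finish the proof. $\square$

**Preliminaries for Theorem 1.** For probability laws with densities $p$ and $q$, let $\operatorname{Aff}(p,q)=\int\sqrt{pq}$ and $H^2=1-\operatorname{Aff}$. We use four standard facts.

- $H$ is a metric and does not increase under Markov kernels.
- The quantity $\mathcal D(p,q)=\int(p-q)^2/(p+q)$ satisfies $2H^2\le\mathcal D\le4H^2$, and it does not increase under Markov kernels.
- If a test between $p$ and $q$ has errors $x$ and $y$, then $\operatorname{Aff}(p,q)\le\sqrt x+\sqrt y$.
- For two dominated families, the infimum over tests of the sum of the two maximal errors is at most the supremum of $\operatorname{Aff}$ between finite mixtures from the families. This follows from the Le Cam–Kraft minimax theorem (Kraft, 1955).

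Define a probability measure $\nu$ and signed measures $\Lambda_x$ for $(D,Y)$ by
$$\nu(\{d\}\times\cdot)=\frac{\nu_++\nu_-}4,$$
$$\Lambda_x(\{1\}\times\cdot)=\hat e(x)^2(\nu_+-\nu_-),\qquad \Lambda_x(\{0\}\times\cdot)=-(1-\hat e(x))^2(\nu_+-\nu_-).$$
Then $|\Lambda_x|\le4\nu$. Adding $h(x)\Lambda_x$ to the conditional law of $(D,Y)$ preserves the propensity score. It adds $h$ to $\mathbb E[\psi\mid X]$, and it adds
$$h\Big\{\frac{\hat e^2}{e_P}+\frac{(1-\hat e)^2}{1-e_P}\Big\}=h(1+\chi_P)\tag{A.1}$$
to the CATE.

For $P\in\mathcal A$, let $P^\flat$ be the law obtained with $h=-f_P$. Assumption 3 gives $|f_P|\le\kappa/2$, so
$$P^\flat\ge2\kappa\,F_P\otimes\nu.\tag{A.2}$$
With $\gamma=1/(1+8M)$, define
$$R_P=\gamma P^\flat+(1-\gamma)F_P\otimes\nu.$$
For $s\in\{0,1\}$, let $C_{P,s}$ be the law of a *coin* $(X,Z)$, where $X\sim F_P$, $Z\in\{-1,1\}$ and $\mathbb E[Z\mid X]=sf_P(X)/(2M)$.

**Lemma A.1** (Simulation). *A draw from $R_P$, or from $C_{P,1}$, can be generated from two observations from $P$ by a rule that does not depend on $P$.*

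*Proof.* Given independent $O$ and $O'$, put $W=\psi(O)-\psi(O')$. Then $|W|\le2M$ and $\mathbb E[W\mid X]=f_P(X)$. For the coin, output $X$ and a sign with conditional mean $W/(2M)$.

For $R_P$, output $O$ with probability $\gamma$. Otherwise keep $X$ and draw $(D,Y)$ from $\nu-W\Lambda_X/(8M)$, which is a probability measure. Since $(1-\gamma)/(8M)=\gamma$, the output has law $R_P$. $\square$

For a finitely supported prior $\pi$ on $\mathcal A$, a subscript $\pi$ denotes the mixture of single-draw laws. For example, $P^\flat_\pi=\sum_P\pi(P)P^\flat$.

**Lemma A.2** (Comparison of One Observation). *There is $C_0=C_0(\kappa)\ge1$ such that, for all such priors $\pi$ and $\pi'$,*
$$H^2(P_\pi,P^\flat_{\pi'})\le\frac{C_0}2\Big\{H^2(R_\pi,R_{\pi'})+H^2(C_{\pi,1},C_{\pi',0})\Big\}.$$

*Proof.* By the triangle inequality, it suffices to bound $H^2(P_\pi,P^\flat_\pi)$ and $H^2(P^\flat_\pi,P^\flat_{\pi'})$.

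Let $f_\pi$ be the density of $\sum_P\pi(P)f_PF_P$ with respect to $F_\pi$. The conditional laws under $P_\pi$ and $P^\flat_\pi$ differ by $f_\pi(x)\Lambda_x$. By (A.2),
$$\mathcal D(P_\pi,P_\pi^\flat)\le\frac8\kappa\int f_\pi^2\,dF_\pi.$$
Put $t=f_\pi/(2M)$. The Cauchy–Schwarz inequality gives
$$\begin{aligned}\operatorname{Aff}(C_{\pi,1},C_{\pi',0})&=\int\frac{\sqrt{1+t}+\sqrt{1-t}}2\sqrt{dF_\pi\,dF_{\pi'}}\\&\le\Big(\int\frac{1+\sqrt{1-t^2}}2\,dF_\pi\Big)^{1/2}\le1-\frac18\int t^2\,dF_\pi .\end{aligned}$$
Thus $\int f_\pi^2\,dF_\pi\le32M^2H^2(C_{\pi,1},C_{\pi',0})$, which bounds the first term.

For the second term, write
$$\gamma(P^\flat_\pi-P^\flat_{\pi'})=(R_\pi-R_{\pi'})-(1-\gamma)(F_\pi-F_{\pi'})\otimes\nu.$$
By (A.2), $P^\flat_\pi$ is at least $2\kappa F_\pi\otimes\nu$ and at least $2\kappa R_\pi$. The same holds for $\pi'$. Therefore
$$\gamma^2\mathcal D(P^\flat_\pi,P^\flat_{\pi'})\le\frac1\kappa\big\{\mathcal D(R_\pi,R_{\pi'})+\mathcal D(F_\pi,F_{\pi'})\big\}\le\frac2\kappa\mathcal D(R_\pi,R_{\pi'}),$$
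where the last step uses that $F_\pi$ is a marginal of $R_\pi$. $\square$

The next lemma is a Hellinger form of the known tensorization of the "less noisy" order between channels (see Polyanskiy and Wu, 2017).

**Lemma A.3** (Comparison of Samples). *Let $A_{P,s}$ and $B_{P,s}$ be laws indexed by $\mathcal A\times\{0,1\}$. Suppose $\operatorname{Aff}(B_{\pi,1},B_{\pi',0})\le\operatorname{Aff}(A_{\pi,1},A_{\pi',0})$ for all finitely supported $\pi,\pi'$. Then, for every $K$, the same inequality holds for mixtures of the $K$-fold product laws.*

*Proof.* Replace $A$ by $B$ one coordinate at a time. Let $g$ and $g'$ be the densities of the other $K-1$ coordinates under the two mixtures, and let $\tilde\pi$ and $\tilde\pi'$ be the corresponding posteriors. Before the replacement, the affinity is
$$\int\sqrt{gg'}\,\operatorname{Aff}(A_{\tilde\pi,1},A_{\tilde\pi',0}).$$
Afterwards it is the same integral with $B$ in place of $A$. $\square$

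**Proof of Theorem 1.** Set
$$L=(165/\delta)^2,\quad\eta=e^{-2L},\quad k=\lceil48L/\varepsilon^2\rceil,\quad K=\lceil2C_0kn\rceil,\quad N=6K.$$
Each upper bound on $\omega$ used below holds once $C$ is large enough.

*Step 1: $\varphi$ separates $\mathcal A$ from the laws $P^\flat$.* For $P\in\mathcal A$, let $P^0$ be the law obtained with $h=-(\tau_P-\bar\tau_P)/(1+\chi_P)$. By (A.1), its CATE is constant and its bias function is $r_P-h\chi_P$. Hence $P^0\in\mathcal N$, and $(X,D)$ has the same law under $P^0$ as under $P$.

The law $P^0$ also satisfies (A.2), and $\|h+f_P\|\le\|r_P\|+\|\chi_P\|\le\omega$. The chi-squared divergence of $P^\flat$ from $P^0$ is thus at most $8\omega^2/\kappa$. By Pinsker's inequality, their $n$-fold products are within $2\omega\sqrt{n/\kappa}\le\varepsilon/2$ in total variation. Consequently, for all $P\in\mathcal A$,
$$\mathbb E_{P^\flat}\varphi\le\alpha+\varepsilon/2,\qquad\mathbb E_P\varphi\ge\alpha+\varepsilon.$$
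Average $\varphi$ over $k$ independent blocks and reject above $\alpha+3\varepsilon/4$. By Hoeffding's inequality, both errors are at most $e^{-k\varepsilon^2/8}$. For $j\ge kn$, any mixture of the laws $P^{\otimes j}$ and any mixture of the laws $(P^\flat)^{\otimes j}$ therefore have affinity at most $2e^{-k\varepsilon^2/16}$.

*Step 2: a test for the coins.* Let $A_{P,s}$ output a blank symbol with probability $1-1/C_0$. Otherwise it outputs a draw from $P$ if $s=1$, and from $P^\flat$ if $s=0$. Let $B_{P,s}$ output a draw from $R_P$ or from $C_{P,s}$, each with probability $1/2$, together with a label saying which. Lemma A.2 is the hypothesis of Lemma A.3 for these laws.

Among $K$ draws from $A_{P,s}$, the pattern of blanks does not depend on $(P,s)$. By Chernoff's bound, fewer than $kn$ draws are nonblank with probability at most $e^{-kn/4}$. Mixtures of $B_{P,1}^{\otimes K}$ and of $B_{P,0}^{\otimes K}$ thus have affinity at most
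$$2e^{-k\varepsilon^2/16}+e^{-kn/4}\le3e^{-3L}<\eta.$$
The affinity can only decrease if we observe $K$ draws from $R_P$ and, independently, $K$ coins $(X_i,Z_i)$ from $C_{P,s}$. These laws form a dominated family. The minimax theorem gives a test $\varphi^*$ of these data such that
$$\mathbb E_{P,0}\,\varphi^*\le\eta,\qquad\mathbb E_{P,1}(1-\varphi^*)\le\eta\qquad\text{for all }P\in\mathcal A.$$

From now on, fix $P\in\mathcal A$ and compute probabilities under $(P,1)$. None of the constructions below depends on $P$.

*Step 3: from the test to bets.* We use the Doob martingale of the test, a device also used by Koning and van Meer (2025). Let $\mathcal S$ consist of the draws from $R_P$ and of $X_1,\dots,X_K$. Its law does not depend on $s$. Let $\bar\varphi(\mathcal S)$ be the average of $\varphi^*$ over all sign vectors, so that $\mathbb E\bar\varphi\le\eta$. Define
$$\mathcal L=\frac{\eta+\varphi^*}{\eta+\bar\varphi}.$$
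Then $\mathcal L\ge\eta/2\ge e^{-3L}$ always. By Markov's inequality,
$$\Pr(\mathcal L<e^L)\le\Pr(\varphi^*<\tfrac12)+\Pr(\eta+\bar\varphi>\tfrac12e^{-L})\le6e^{-L}.$$

Let $\mathcal L_i$ be the average of $\mathcal L$ over $Z_{i+1},\dots,Z_K\in\{-1,1\}$. Then $\mathcal L_0=1$, $\mathcal L_i\ge e^{-3L}$ and
$$\mathcal L_i=\mathcal L_{i-1}(1+t_iZ_i),$$
where $t_i\in(-1,1)$ is a function of $(\mathcal S,Z_1,\dots,Z_{i-1})$. Put
$$s_i=t_i\,1\Big\{\sum_{l<i}t_l^2<16L\Big\},\qquad T=\sum_{i=1}^Ks_iZ_i .$$
The bet $s_i$ does not depend on $Z_i$, and $\sum_is_i^2\le17L$.

Let $\iota$ be the last index at which the indicator equals one. Since $\log(1+x)\le x-x^2/4$ on $(-1,1]$,
$$T\ge\log\mathcal L_\iota+\tfrac14\sum_is_i^2.$$
Thus $T\ge-3L$ always. If $\iota<K$, then $T\ge-3L+4L=L$. If $\iota=K$, then $T\ge\log\mathcal L$. It follows that
$$\mathbb E(L-T)_+\le24Le^{-L}\le1.\tag{A.3}$$

*Step 4: from bets to a function.* Each bet may depend on all the covariates, so (A.3) does not yet describe performance on a new unit. We obtain such a guarantee by bagging, whose stabilizing effect is studied by Soloff et al. (2024).

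Keep the $K$ draws from $R_P$ and take $2K$ coins. By Lemma A.1, this requires $N=6K$ observations. For a set $I$ of $K-1$ coins, define $g(x;I)$ as follows: place the covariate $x$ in position $i$, place the coins of $I$ in the other positions, and average $s_i$ over all $i$ and all orderings of $I$. For an independent $X\sim F_P$, Jensen's inequality gives
$$\mathbb E\,g(X;I)^2\le\frac1K\sum_i\mathbb Es_i^2\le\frac{17L}K.\tag{A.4}$$

Let $b_l$ be the average of $g(\cdot\,;I)$ over the sets $I$ that exclude coin $l$, and let $\tilde b=(2K)^{-1}\sum_lb_l$. Let $\bar T$ be the average of $T$ over all ordered $K$-tuples of distinct coins. Collecting the terms that multiply each $Z_l$ as a bet gives
$$\bar T=\frac12\sum_{l=1}^{2K}b_l(X_l)Z_l=\frac K{2M}\int\tilde bf_P\,dF_P+\frac12\sum_l\zeta_l,\tag{A.5}$$
where $\zeta_l=\nabla_l\{b_l(X_l)Z_l\}$. Here $\nabla_l$ subtracts the expectation over coin $l$, holding everything else fixed.

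The operators $\nabla_l$ are commuting orthogonal projections. For $l\ne l'$, it follows that $\mathbb E[\zeta_l\zeta_{l'}]=\mathbb E[(\nabla_{l'}\zeta_l)(\nabla_l\zeta_{l'})]$. Hence
$$\mathbb E\Big(\sum_l\zeta_l\Big)^2\le\sum_l\Big\{\mathbb E\,b_l(X_l)^2+\sum_{l'\ne l}\mathbb E\big(\nabla_{l'}b_l(X_l)\big)^2\Big\}.\tag{A.6}$$

Condition on the draws from $R_P$ and on $X_l=x$. Then $b_l(x)$ is a U-statistic in $2K-1$ coins with kernel $g(x;\cdot)$ of order $K-1$. Let $v_j$ be the squared norm of the degree-$j$ part of the Hoeffding decomposition of this kernel, so that $\sum_{j\ge0}v_j$ is its second moment. The degree-$j$ part of $b_l(x)$ has squared norm
$$v_j\binom{K-1}j\Big/\binom{2K-1}j\le2^{-j}v_j.$$
It is counted once in the first term in braces in (A.6) and $j$ times in the second. Since $(1+j)2^{-j}\le1$, (A.4) yields
$$\mathbb E\Big(\frac12\sum_l\zeta_l\Big)^2\le\frac14\cdot2K\cdot\frac{17L}K\le9L.$$
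Jensen's inequality applied to (A.3) and (A.4) also gives $\mathbb E(L-\bar T)_+\le1$ and $\mathbb E\|\tilde b\|^2\le17L/K$.

*Step 5: the gain.* By Markov's inequality, outside an event of probability at most $4/L+144/L+17/\sqrt L\le\delta$,
$$\bar T\ge\frac{3L}4,\qquad\Big|\frac12\sum_l\zeta_l\Big|\le\frac L4,\qquad\|\tilde b\|^2\le\frac{L^{3/2}}K.$$
Then (A.5) gives $\int\tilde bf_P\,dF_P\ge ML/K\ge2L/K$. Set $\hat b=\tilde b/\sqrt L$, which takes values in $[-1,1]$. Using $\omega^2\le1/K$,
$$\Gamma_P(\hat b)\ge\frac{4\sqrt L}K-2\omega\|\hat b\|-\|\hat b\|^2\ge\frac{4\sqrt L}K-2\|\hat b\|^2-\omega^2\ge\frac{2\sqrt L-1}K\ge\frac1N.$$
This proves (i).

For (ii), let $C'$ be the constant in Proposition 1 and take $N'=\lceil C'N/\delta\rceil$. For $C$ large enough, $N'\le Cn$, $N'\omega^2\le\alpha/16$ and $8\omega^2<1/N$. Apply Proposition 1 conditionally on $\hat b$. $\square$

**Proof of Proposition 2.** Let $a=(\log n)/\sqrt n$, and let control outcomes equal zero. In a stratum with $\xi_j=1$, treated outcomes take the values $\pm1/2$ and have mean $a$. In a stratum with $\xi_j=-1$, they take the values $\pm1$ and have mean $-a$. Let $\mathcal A_n$ contain the laws with $|J^{-1}\sum_j\xi_j|\le1/4$.

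Call a treated unit type 1 if $|Y|=1/2$, and type 2 otherwise. Reject when all of the following hold:

- All control outcomes are zero.
- No stratum contains treated units of both types.
- The sample mean of $2DY1\{\text{type 1}\}$ exceeds $a/4$, and that of $2DY1\{\text{type 2}\}$ is below $-a/4$.

Since $na^2\to\infty$, the power tends to one uniformly on $\mathcal A_n$.

Suppose the rejection probability is bounded away from zero along a sequence of null laws. Let $p(x)$ be the conditional probability of type 1 among the treated, and let $A_t(x)=\mathbb E[Y1\{\text{type }t\}\mid D=1,X=x]$. The first condition forces $\mathbb E|\mu_P(0,X)|=O(1/n)$. The third forces $\mathbb EA_1\ge a/5$ and $\mathbb EA_2\le-a/5$ eventually.

In a sample of Poisson size with mean $n/2$, the strata are independent. Stratum $j$ contains both types with probability at least $c(n/J)^2p(j)(1-p(j))$, for an absolute $c>0$. Such a sample can be embedded in ours with probability tending to one. The second condition thus forces $\mathbb E\min(p,1-p)=O(J/n^2)=o(a)$.

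Since $|A_1|\le p$ and $|A_2|\le1-p$, we obtain
$$\mathbb E[\tau_P1\{p>\tfrac12\}]=\mathbb EA_1+o(a)>0,\qquad\mathbb E[\tau_P1\{p\le\tfrac12\}]=\mathbb EA_2+o(a)<0.$$
This contradicts a constant CATE, so the size tends to zero.

For the learning bound, draw the $\xi_j$ as independent fair signs. The resulting law lies in $\mathcal A_n$ with probability tending to one. For $\hat b\ne0$, put $v=(\hat b-\int\hat b\,dF_P)/\|\hat b\|$. Then $\|v\|\le1$ and
$$\Gamma_P(\hat b)\le a^2\Big(J^{-1}\sum_jv(j)\xi_j\Big)^2.$$
The sample visits at most $N$ strata, and the signs of the others remain independent and fair. Hence $\mathbb E[\Gamma_P(\hat b)_+]\le a^2(N+1)/J$. The probability of a gain of $1/N$ is at most $a^2N(N+1)/J$, which tends to zero. $\square$

**Proof of Theorem 2.** The hypotheses imply $\lambda_1=O(J^{-1/2})$.

*Level.* Take any sequence of null laws and let $u=\bar\tau_P/\sigma$. This value lies in the interval searched by the test with probability $1-O(1/\log^2J)$. Condition on covariates with $\max_jn_j\le m\log J$. The variables $T_j(u)$ are independent. They have mean zero because $w_i$ does not involve unit $i$.

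Let $S_j=\sum_{i\in I_j}(U_i-u)$. Within a stratum, the weights $w_i$ are bounded by one and differ by $O(a_2)$. Therefore
$$|T_j(u)|\le a_1|S_j|+a_1^2S_j^2+C(a_1a_2+a_1^2)n_j.$$
The sum $S_j$ is sub-Gaussian with variance proxy $3n_j$, so
$$\sum_j\mathbb E\,T_j(u)^6\le CJ^{-1/2}\log^6J.\tag{A.7}$$
Let $s^2=\sum_j\mathbb ET_j(u)^2$. If $s\le1/\log^2J$, Chebyshev's inequality shows that (1) has vanishing probability. Otherwise (A.7) gives Lyapunov's condition. Then $\sum_jT_j(u)/s$ is asymptotically standard normal and $\sum_jT_j(u)^2/s^2\to1$ in probability. In both cases the rejection probability is at most $\alpha+o(1)$.

*Variance under a null mixture.* Let $Q$ be the law of the sample when $\xi$ is uniform and each observation has density $1+a_2\xi_XV$ with respect to $P_*$. This is a mixture of null laws. Under $Q$, the strata are independent given the covariates. Given all $(X_i,D_i,|Y_i|)$, the signs of the $U_i$ are independent and fair. Also, $w_i$ is the posterior mean of $\xi_j$ given the other units.

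Write $T_j=T_j(0)$. Orthogonality of products of signs, together with $\mathbb E_Q[U_i^2\mid\xi,X_i]=1$, gives
$$\mathbb E_Q[T_j^2\mid n_j]=a_1^2n_j\,\mathbb E_Q[w_i^2\mid n_j]+a_1^4\binom{n_j}2.$$

If $a_2=0$, the first term vanishes. Otherwise suppose $n_j/m\to1$. Given $\xi_j$, the sum that defines $w_i$, divided by $\sqrt{\lambda_2}$, has mean $\xi_j\sqrt{\lambda_2}+o(1)$, variance $1+o(1)$ and bounded fourth moment. It is asymptotically normal. Along subsequences on which $\lambda_2$ converges, the functions $y\mapsto\tanh^2(\sqrt{\lambda_2}\,y)/\lambda_2$ converge locally uniformly and are bounded by $y^2$. It follows that
$$\mathbb E_Q[w_i^2\mid n_j]=(1+o(1))\rho(\lambda_2),\qquad\rho(\lambda_2)\asymp\lambda_2.$$

For every $n_j$ we also have $\mathbb E_Q[w_i^2\mid n_j]\le Cn_ja_2^2$. Since $n_j/m\to1$ in every $L_q$ with $q<\infty$, we conclude that $\sum_j\mathbb E_Q[T_j^2\mid n_j]\to\Delta^2$ in $L_1$. Chernoff's bound gives $\max_jn_j\le m\log J$ with probability tending to one, so (A.7) applies. Thus, under $Q$,
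$$\sum_jT_j\xrightarrow dN(0,\Delta^2),\qquad\sum_jT_j^2\xrightarrow p\Delta^2,\qquad\max_j|T_j|\xrightarrow p0.$$

*The envelope.* The likelihood ratio of the alternative mixture to $Q$ is $\prod_j\ell_j$, where
$$\ell_j=\mathbb E_Q\Big[\prod_{i\in I_j}\Big(1+\frac{a_1\xi_jU_i}{1+a_2\xi_jV_i}\Big)\,\Big|\,\text{data}\Big]=1+\sum_{\emptyset\ne S\subset I_j}a_1^{|S|}c_S\prod_{i\in S}U_i.$$
The coefficients $c_S$ depend only on the $V_i$. For large $n$ they satisfy
$$c_{\{i\}}=\frac{w_i}{1+a_2w_iV_i},\qquad c_{\{i,l\}}=1+O(a_2),\qquad|c_S|\le2^{|S|}.$$
Using orthogonality, $U^2\le3$ and $\mathbb E\binom{n_j}q\le m^q/q!$, we get
$$\sum_j\mathbb E_Q(\ell_j-1-T_j)^2\le O(a_2^2)+J\sum_{q\ge3}\frac{(12\lambda_1)^q}{q!}\to0.$$
The differences $\ell_j-1-T_j$ are independent and centered given the covariates. A Taylor expansion now gives
$$\log\prod_j\ell_j=\sum_jT_j-\Delta^2/2+o_Q(1).$$
Every level-$\alpha$ test on $\mathcal N$ has level $\alpha$ under $Q$. By the Neyman–Pearson lemma, $\limsup\beta_n\le\Phi(\Delta-z_{1-\alpha})$. This settles the case $\Delta=0$.

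*Attainment.* Let $\Delta>0$. We have $T_j(u)=T_j-uA_j+u^2B_j$, where
$$A_j=a_1\sum_{i\in I_j}w_i+a_1^2(n_j-1)\sum_{i\in I_j}U_i,\qquad B_j=a_1^2\binom{n_j}2.$$
Under $Q$, the $A_j$ are independent and centered given the covariates, and
$$\sum_j\mathbb E_QA_j^2\le CmJ(\lambda_1\lambda_2+\lambda_1^2)=O(m),\qquad\sum_j\mathbb E_QB_j\le n\lambda_1.$$
With probability tending to one, every $u$ searched by the test satisfies $|u|\le2(\log J)/\sqrt n$. Uniformly over this range, both sides of (1) differ from their values at $u=0$ by
$$O_Q\big(J^{-1/2}\log J+\lambda_1\log^2J\big)=o_Q(1).$$
By contiguity, the same holds under the alternative mixture. Le Cam's third lemma gives $\sum_jT_j\xrightarrow dN(\Delta^2,\Delta^2)$ there, so the power tends to $\Phi(\Delta-z_{1-\alpha})$. Multiplying the test by a factor $1-o(1)$ makes its level at most $\alpha$, which gives the limit of $\beta_n$. $\square$

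**Proof of Theorem 3.** Put $h=a_1U+a_2V$, so that $\|h\|_\infty\to0$ and $m\,\mathbb E_*h^2=\lambda_1+\lambda_2$.

Suppose $c<1$. The likelihood ratio of the alternative mixture to the null law $P_*^{\otimes n}$ is $J^{-1}\sum_j\ell_j$, where $\ell_j=\prod_{i\in I_j}(1+h_i)$. Under $P_*$, the $\ell_j$ are independent with mean one given the covariates. Choose $p\in(1,2]$ with $pc<1$. Then
$$\mathbb E_*\ell_j^p\le\exp\big\{m(\mathbb E_*(1+h)^p-1)\big\}=J^{p(p-1)c+o(1)}.$$
For independent centered variables, $\mathbb E|\sum_jW_j|^p\le2\sum_j\mathbb E|W_j|^p$ (von Bahr and Esseen, 1965). Hence
$$\mathbb E_*\Big|J^{-1}\sum_j\ell_j-1\Big|^p\le CJ^{(p-1)(pc-1)+o(1)}\to0,$$
and $\beta_n\to\alpha$.

Suppose $c>1$ and $\lambda_1\to\infty$. Choose $t<1$ with $t^3c>1$. Let $H_j$ be the sum of the $h_i$ in stratum $j$ among the first $\lfloor tn\rfloor$ observations, and put $v=\lfloor tn\rfloor\,\mathbb E_*h^2/J$.

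In the affected stratum, $H_j$ has mean $v$ and variance $O(v)$, so it exceeds $tv$ with probability tending to one. In any other stratum, Bernstein's inequality gives
$$\Pr(H_j>tv)\le\exp\{-(1-o(1))t^2v/2\}=o(1/J).$$
Thus $\hat\jmath=\arg\max_jH_j$ is the affected stratum with probability tending to one.

On that event, the function $\hat b=\sigma a_11\{X=\hat\jmath\}$ has gain $\sigma^2\lambda_1(1-2/J)/n$. Since $\lambda_1\to\infty$, Proposition 1 applied to the remaining observations shows that the split CVT has level $\alpha$ and power tending to one. $\square$
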